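\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assA}{A\hspace{-3pt}}
\newtheorem{assG}{G\hspace{-3pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\En}{\mathcal E}
\newcommand{\Wn}{\mathbf W_{1,\tilde\ell^1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}

\title{Inexact Markov chain Monte Carlo methods can be inconsistent in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

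\begin{abstract}
The unadjusted Langevin algorithm (ULA) and unadjusted Hamiltonian Monte Carlo (uHMC) are commonly applied to large systems with a step size that does not depend on the dimension $d$. We show that locality and smoothness of the interactions do not justify this. For any fixed order of smoothness, we construct pair interaction models on graphs of bounded degree, with uniformly bounded derivatives and second moments per site, for which the relative entropy per site and the normalized Wasserstein distance between the invariant measure and the target stay bounded away from zero. This holds for ULA, and for uHMC with short integration time, at all step sizes between $d^{-c}$ and a constant. For inhomogeneous nearest neighbour models on $\Z^3$ satisfying mild confinement and moment conditions, the worst relative entropy per site of ULA with step size $\gamma$ does tend to zero, but it lies between two negative powers of $\log(1/\gamma)$. Hence the method has no positive order of accuracy uniformly in the volume.
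\end{abstract}

\section{Introduction}

The unadjusted Langevin algorithm (ULA) and unadjusted Hamiltonian Monte Carlo (uHMC) approximate a distribution $\pi\propto e^{-U}$ on $\R^d$ by discretizing a dynamics that preserves it. Since there is no Metropolis correction, the chain with step size $\gamma$ has an invariant measure $\pi_\gamma\neq\pi$. In simulations of large physical systems, $\gamma$ is chosen by inspecting the local interactions, and it is not reduced when the system grows. The expectation is that intensive quantities, such as averages over sites, have an error that is small in $\gamma$ uniformly in $d$.

In fixed dimension, the bias has an expansion in powers of $\gamma$ \cite{TT}. Durmus and Eberle \cite{DE} studied its dependence on $d$. They identified a class of ``nice'' models, which includes all graphical models with bounded degree and bounded derivatives. In this class the bias of intensive quantities is $O(\gamma)$ for ULA and $O(\gamma^2)$ for uHMC, uniformly in $d$, \emph{provided} that the dynamics converges to equilibrium at a dimension-free rate. Related bounds for uHMC are given in \cite{BS,CDMS}. More recent work has removed higher derivative assumptions \cite{PW,CCLZ} and has controlled the bias of individual marginals \cite{CCNW1,CCNW2,LZ}.

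These results rely on convexity, weak interactions, a contraction, or a functional inequality. Such hypotheses fail, or hold with degenerating constants, for many models of statistical physics. It is natural to suspect that they are not needed for intensive quantities. Without them, ULA still has small relative Fisher information per coordinate \cite{BCESZ}. Moreover, for translation invariant lattice systems, vanishing entropy production characterizes Gibbs measures at every temperature \cite{Ho,HS}. A small perturbation can of course select one of several coexisting phases. To disregard this effect we consider the excess free energy per coordinate, $d^{-1}\KL(\pi_\gamma|\pi)$, and ask whether it tends to zero with $\gamma$, uniformly over nice models, and at what rate.

Our answers are as follows; the precise hypotheses are in Section~\ref{sec:main}.
\begin{itemize}
\item On graphs of bounded degree, it need not tend to zero. There is one sequence of nice models for which $\liminf_{d\to\infty}d^{-1}\KL(\pi_\gamma|\pi)\ge c>0$ for \emph{every} small $\gamma>0$ (Theorem~\ref{thm:exp}).
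\item For nearest neighbour models on $\Z^3$, it can be as large as $c(\log(1/\gamma))^{-3}$ (Theorem~\ref{thm:lat} and Corollary~\ref{cor}).
\item For ULA on $\Z^D$, it is at most $C(\log(1/\gamma))^{-1/(3D)}$, under confinement and moment conditions that our examples satisfy (Theorem~\ref{thm:up}).
\end{itemize}
The two lower bounds hold for ULA and for uHMC with short integration time. The models are constructed for the purpose and are not translation invariant. They necessarily violate the convergence hypothesis of \cite{DE}, and so they show that it cannot be dropped.

A heuristic example explains the mechanism. Consider angles $\theta_0,\dots,\theta_K$ with energy
\[
-b\sum_{j=1}^K\cos(g\theta_j-\theta_{j-1})-b\cos\theta_K ,
\]
where $g\ge2$ is an integer and $b$ is large. This is a train of reduction gears, and in equilibrium the last one points in the direction $0$. Apply a small torque $\delta$ to $\theta_0$. One turn of $\theta_K$ takes $g^K$ turns of $\theta_0$ and yields the work $2\pi\delta g^K$. Once this is much larger than $b$, the last gear ignores its potential and becomes uniformly distributed. Only $K\asymp\log(b/\delta)$ gears are needed.

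Three difficulties have to be overcome. First, the torque has to come from the discretization of a gradient system. For an exact sampler, the response of an observable $f_1$ to a perturbation $f_2$ of the potential is minus their covariance, and so it is symmetric. The schemes violate this reciprocity, and we convert the violation into a torque. Second, $b$ must be large although the temperature is fixed and the interactions are bounded. Each gear is therefore the mean of a large block of fluctuating spins. Third, the discretization also perturbs the gears, by much more than $\delta$. We grade the blocks so that these errors are smaller than $\delta$ at the first gear and grow more slowly than $g^j$ along the train. On a lattice, large blocks can store very little energy per site, so there the train branches into a tree whose leaves have polylogarithmic size.

Rectification of nonequilibrium noise is the principle of Brownian motors \cite{Re}. A chain of nearest neighbour terms that creates an exponentially long valley appears in Nesterov's Chebyshev--Rosenbrock function, see \cite{GO}. Oscillatory potentials are a familiar device in lower bounds for samplers, see for instance \cite{CCLZ}. Our upper bound is a quantitative form of the free energy argument of \cite{Ho,HS}. To our knowledge, the two lower bounds are new. The counterexample of \cite{CCNW1} concerns a single coordinate of a strongly log-concave target, whose intensive quantities are accurate.

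Section~\ref{sec:main} contains the results and the general construction. In Section~\ref{sec:ex} we realize the construction on expanders and on $\Z^3$. The remaining proofs are in Section~\ref{sec:proofs}.

\section*{Notation}

We identify $\R^2$ with $\CC$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The symbol $\avg$ denotes the average over a finite set, and $\|u\|_S^2=\avg_{i\in S}|u_i|^2$. For a random variable, $\|X\|_2^2=\E|X|^2$. Relative entropy is denoted by $\KL$, and $\FI(\nu|\pi)=\int|\nabla\log(d\nu/d\pi)|^2d\nu$. As in \cite{DE}, $\Wn$ is the Wasserstein distance of order one for the normalized metric $d^{-1}\sum_{k=1}^d|x_k-x_k'|$. For a finite graph, $\En(u)=\sum_{\{i,i'\}}|u_i-u_{i'}|^2$, summed over edges, is the quadratic form of its Laplacian.

\section{Main results}\label{sec:main}

Fix a leapfrog step size $h>0$, an integer $n\ge1$, and $T=nh$. With independent standard normal vectors $Z_t$, let
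\begin{equation}\label{eq:scheme}
x_{t+1}=\begin{cases}
x_t+hZ_t-\tfrac12h^2\nabla U(x_t),& t\in n\Z,\\
2x_t-x_{t-1}-h^2\nabla U(x_t),& t\notin n\Z .
\end{cases}
\end{equation}
Then $(x_{kn})_k$ is the uHMC chain with integration time $T$. We denote its invariant measure by $\pi_{T,h}$. For $n=1$ it is ULA with step size $\gamma=h^2/2$, and we write $\pi_\gamma$.

A \emph{model} on a finite graph has one spin in $\R^2$ at each site, so that $d$ is twice the number of sites. Given an integer $q\ge3$ and $L\ge1$, we consider the following conditions.

\begin{assA}\label{A1}
$U$ is a sum of one-site terms and of pair terms along the edges. Its partial derivatives of orders $2,\dots,q$ are continuous and bounded by $L$.
\end{assA}

\begin{assA}\label{A2}
$U(x)=\frac12\langle x,Ax\rangle+W(x)$, where the first partial derivatives of $W$ are bounded by $L$ and $A$ is symmetric. For every $k$ and every set of $k$ sites, the corresponding principal submatrix of $A$ has eigenvalues at least $(Lk^2)^{-1}$.
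\end{assA}

\begin{assA}\label{A3}
The integral of $|x|^2$ is at most $Ld$, both under $\pi$ and under the invariant measure of the scheme.
\end{assA}

Condition A\ref{A2} allows massive as well as nearly massless Gaussian parts. If the degree is bounded, these conditions place the model among the finite-range graphical models of \cite[Section 3.1]{DE}. The finite time accuracy bounds of that paper then have the same order in $d$ as for product measures.

\subsection{Lower bounds for ULA and uHMC}

\begin{theorem}\label{thm:exp}
For every $q\ge3$ there are $L,T_0,c>0$ and a sequence of models on graphs of degree at most $7$, with $d\to\infty$, that satisfy \textup{A\ref{A1}}, \textup{A\ref{A2}} and the following. Whenever $h\ge d^{-c}$ and $T=nh\le T_0$, the chain has a unique invariant measure, \textup{A\ref{A3}} holds, and
\[
d^{-1}\KL(\pi_{T,h}|\pi)\ge c,\qquad \Wn(\pi_{T,h},\pi)\ge c .
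\]
In particular, this applies to ULA for all $\gamma\in[d^{-c},T_0^2/2]$.
\end{theorem}

The models do not depend on $h$ or $T$. Thus the limits $d\to\infty$ and $\gamma\to0$ do not commute, even for the free energy.

\begin{theorem}\label{thm:lat}
For every $q\ge3$ there are $L,T_0,c>0$ and, for every large integer $K$, a nearest neighbour model on a subset of $\Z^3$ with $K/2\le\log d\le K$, that satisfies \textup{A\ref{A1}}, \textup{A\ref{A2}} and the following. Whenever $h\ge d^{-c}$ and $T=nh\le T_0$, the chain has a unique invariant measure, \textup{A\ref{A3}} holds, and
\[
d^{-1}\KL(\pi_{T,h}|\pi)\ge c\,(\log d)^{-3},\qquad \Wn(\pi_{T,h},\pi)\ge c .
\]
\end{theorem}

\subsection{An upper bound on lattices}

For ULA, the entropy bound of Theorem~\ref{thm:exp} is impossible on a lattice.

\begin{theorem}\label{thm:up}
For all $D$ and $L$ there are $C,\bar\gamma>0$ with the following property. Let $\gamma\le\bar\gamma$, and consider ULA for a nearest neighbour model on a finite subset of $\Z^D$ satisfying \textup{A\ref{A1}--A\ref{A3}}. Then
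\[
d^{-1}\KL(\pi_\gamma|\pi)\le C\,(\log(1/\gamma))^{-1/(3D)} .
\]
\end{theorem}

The proof is in Section~\ref{sec:up}.

\begin{corollary}\label{cor}
Fix $q\ge3$ and let $L$ be large enough.
\begin{enumerate}
\item[(i)] Let $e(\gamma)$ be the supremum of $d^{-1}\KL(\pi_\gamma|\pi)$ over nearest neighbour models on finite subsets of $\Z^3$ that satisfy \textup{A\ref{A1}--A\ref{A3}}. For all small $\gamma$,
\[
c\,(\log(1/\gamma))^{-3}\le e(\gamma)\le C\,(\log(1/\gamma))^{-1/9}.
\]
\item[(ii)] There is a single sequence of such models, with $d\to\infty$, such that for all small $h$ and all $T=nh\le T_0$,
\[
\liminf_{d\to\infty}d^{-1}\KL(\pi_{T,h}|\pi)\ge c\,(\log(1/h))^{-4}.
\]
\end{enumerate}
\end{corollary}

\subsection{Gear trains}\label{sec:gear}

Both lower bounds come from one construction. Take a rooted tree with root $o$, in which all leaves have level $K$ and every other vertex has one or two children. We write $j=|v|$ for the level of $v$ and $v^-$ for its parent. Each $v$ carries a connected graph $G_v$, called a \emph{block}, with $N_v\ge2$ sites and degree at most $6$. Let $\En_v$ be its quadratic form, $\lambda_v$ the spectral gap of its Laplacian, and $\Lambda_v=1+\log^+(1/\lambda_v)$.

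For $v\ne o$, a matching $E_v$ joins a nonempty subset of $G_v$ to a subset of $G_{v^-}$. We call these subsets \emph{contact sets}. Two further sites, with real coordinates $(y_0,y_1)$ and $(y_2,y_3)$, are joined to a distinguished site $*\in G_o$. The spins in the blocks are denoted by $z_i\in\CC$. The construction has positive parameters $a_j,b_j,R_j$, $0\le j\le K$, which are subject to the following conditions with constants $Q,B\ge1$.

\begin{assG}\label{G1}
If $u$ has mean zero on $G_v$, and $S$ is $G_v$ or a contact set in $G_v$, then
\[
\max_i|u_i|^2\le Q\,\En_v(u),\qquad \Lambda_v^2\|u\|_S^2\le R_j\,\En_v(u).
\]
\end{assG}

\begin{assG}\label{G2}
Each of $N_v,a_j,b_j,R_j$ changes by a factor of at most $Q$ between a parent and a child, and $\frac12\log d\le K\le2\log d$.
\end{assG}

\begin{assG}\label{G3}
For all $j$, we have $a_j\ge Bb_j$, $b_j\ge B\log d$ and $a_j^2R_j\le b_j/B$. At the root, $a_0^2R_0+b_0^3/a_0\le d^{-1/50}$.
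\end{assG}

Fix a smooth radial function $\varrho$ on $\CC$ with $\varrho(z)=|z|$ for $|z|\ge1/10$, whose radial derivative lies in $[|z|,1]$ for $|z|\le1/10$. Put $\psi=\nabla\varrho$. Let
\begin{equation}\label{eq:par}
\eta=d^{-1/1000},\quad \varepsilon=\eta^{3/2},\quad\kappa=\eta^{-1/(q+14)},\quad f(y)=\cos y+\ii\cos(\kappa y).
\end{equation}
Let $\zeta(z)=\kappa\zeta_1(z/\kappa)$, where $\zeta_1:\CC\to\CC$ is a fixed smooth compactly supported map that is the identity on the unit disc. For an integer $g$ and $\beta\ge1$, define
\begin{equation}\label{eq:U}
\begin{aligned}
U={}&\sum_v\Big\{\frac\beta2\En_v(z)+a_{|v|}\avg_{i\in G_v}\Big(\frac{|z_i|^2}2-\varrho(z_i)\Big)\Big\}
-\sum_{v\neq o}b_{|v|}\avg_{(i,i')\in E_v}\re\big(\psi(z_i)^g\,\overline{\psi(z_{i'})}\big)\\
&-b_K\sum_{l\text{ leaf}}\re\Psi_l
+\sum_{\iota=0}^3\Big\{\frac{y_\iota^2}2+\eta\cos(\kappa y_\iota)+\varepsilon\langle\zeta(z_*),\ii^\iota f(y_\iota)\rangle\Big\}.
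\end{aligned}
\end{equation}
Here $i\in G_v$ and $i'\in G_{v^-}$ in the second sum, and $\Psi_l=\avg_{i\in G_l}\psi(z_i)$. The first sum keeps the mean of each block near the unit circle. The second makes the blocks act as gears, the third is an external field on the leaves, and the fourth is the motor. Let $M$ be the number of leaves. Their misalignment with the field is measured by
\[
\mathcal O=\avg_{l\text{ leaf}}\big(|\Psi_l|-\re\Psi_l\big).
\]

\begin{proposition}\label{prop}
For all $Q$ and $q$ there are $g,\beta,B,L,T_0,d_0$ with the following property. Assume \textup{G\ref{G1}--G\ref{G3}} and $d\ge d_0$. If $T=nh\le T_0$, then the chain for \eqref{eq:U} has a unique invariant measure and \textup{A\ref{A1}--A\ref{A3}} hold. If moreover $h\ge\kappa^{-1/2}$, then
\[
\pi(\mathcal O)\le\tfrac1{10},\qquad \pi_{T,h}(\mathcal O)\ge\tfrac45,\qquad \KL(\pi_{T,h}|\pi)\ge\tfrac7{10}Mb_K .
\]
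\end{proposition}

The proof occupies Sections~\ref{sec:lin}--\ref{sec:end}.

\section{Bias in high dimension: Examples and applications}\label{sec:ex}

In both examples, $Q$ is an absolute constant and $B$ is the constant provided by Proposition~\ref{prop}. The leaves have equal size and contain a fixed positive fraction of all sites. Hence $\mathcal O$ has a bounded Lipschitz constant for the normalized $\ell^1$ metric, and the Wasserstein bounds follow from the proposition. It remains to check G\ref{G1}--G\ref{G3} and to compute $Mb_K/d$.

\subsection{Expanders: proof of Theorem~\ref{thm:exp}}

Let the tree be a path. At level $j$ take a $3$-regular graph with $N_j=2^{K+j}$ sites and spectral gap bounded below by an absolute constant; random regular graphs have this property with high probability \cite{HLW}. Match all of block $j-1$ with half of block $j$. The total degree is at most $7$, and $d\asymp4^K$. The spectral gap gives G\ref{G1} with $R_j=C_1/N_j$, where $C_1$ is absolute. Set
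\[
b_j=\frac{N_K}{C_1B^3}\,2^{-1.9(K-j)},\qquad a_j=Bb_j\,2^{0.3(K-j)} .
\]
Then $a_j^2R_j/b_j=B^{-1}2^{-0.3(K-j)}$. As $K\to\infty$, we have $b_0\asymp2^{0.1K}$, $a_0\asymp2^{0.4K}$ and $R_0\asymp2^{-K}$. Thus G\ref{G2} and G\ref{G3} hold for large $K$. Finally $M=1$ and $b_K\asymp d$. \qed

\subsection{The cubic lattice: proof of Theorem~\ref{thm:lat}}

Let $b=BK$ and $w_k=\lceil b^{4/3}2^{k/6}\rceil$, where $k=K-j$ is the height above the leaves. Let $\Omega_0$ be a cube of side $w_0$, regarded as a single block. To form the box $\Omega_k$, place two copies of $\Omega_{k-1}$ along the axis $k\bmod3$, and insert between them a plate of thickness $w_k$ with the same cross-section. This plate is a block of height $k$, with its nearest neighbour graph. Its children are the blocks of height $k-1$ in the two copies. Each child touches the plate along one face, and the lattice edges across this face form the matching. A corner of the root plate has two lattice neighbours outside $\Omega_K$. We take this corner as the site $*$, and these neighbours as the two extra sites.

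Every three steps, each side of the box is doubled and increased by a plate thickness. Since $\sum_kw_k2^{-k/3}\le Cw_0$, all sides of $\Omega_k$ are comparable to $\ell_k=w_02^{k/3}$, with absolute constants. Hence $d\asymp2^Kw_0^3$, and the $M=2^K$ leaves fill a positive fraction of the box.

To verify G\ref{G1}, let $u$ have mean zero on a block of height $k$. The Poincar\'e inequality for a box gives $\sum|u_i|^2\le C\ell_k^2\En(u)$. On a path with $m$ sites, every function satisfies
\begin{equation}\label{eq:path}
|u_i|^2\le\frac2m\sum_{\rm path}|u_{i'}|^2+2m\,\En_{\rm path}(u).
\end{equation}
Apply this along a long direction of the plate. For each cross-section $\Sigma$ perpendicular to that direction, we obtain $\sum_\Sigma|u_i|^2\le C\ell_k\En(u)$.

The contact set with the parent is such a section. A contact set with a child is a strip on a large face, and the sites behind it form $w_{k-1}$ sections. Applying \eqref{eq:path} across the thickness gives the bound $C\ell_k\En(u)$ for the strip too. Contact sets have size comparable to $\ell_kw_k$, so in all cases
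\[
\|u\|_S^2\le Cw_k^{-1}\En(u).
\]
Since $\ell_k\le w_k^2$, we have $\Lambda_v\le C\log w_k$, and for large $K$ we may take $R_j=w_k^{-9/10}$.

Each site lies in a cube of side comparable to $w_k$ inside its block. Effective resistances in three-dimensional cubes are bounded by an absolute constant \cite[Chapter 2]{LP}, that is, $|u_i-u_{i'}|^2\le C\En(u)$ for sites in this cube. By the bound for sections, the average of $|u|^2$ over the cube is at most $C\ell_kw_k^{-2}\En(u)\le C\En(u)$. This proves the first inequality in G\ref{G1}.

Set $b_j=b$ and $a_j=Bb\,2^{k/24}$. Then $a_j^2R_j/b_j\le B^2b^{-1/5}2^{-k/15}$ and $b_0^3/a_0\le b^22^{-K/24}$. Thus G\ref{G2} and G\ref{G3} hold for large $K$. Finally $Mb_K/d\asymp b/w_0^3\asymp K^{-3}$. \qed

\subsection{Consequences for the choice of the step size}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $d_K$ be the dimension of the $K$th model in Theorem~\ref{thm:lat}. The theorem applies to a small step size $h$ for all $K\ge C\log(1/h)$. The smallest such $K$ gives the lower bound in (i), and Theorem~\ref{thm:up} gives the upper bound.

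For (ii), let $V_m=m^2\max_{K\le m}d_K$. The $m$th model consists of $\lceil V_m/(K^2d_K)\rceil$ non-interacting copies of the $K$th model, for each admissible $K\le m$. It satisfies A\ref{A1}--A\ref{A3} by Proposition~\ref{prop}. The copies of type $K$ occupy a fraction at least $cK^{-2}$ of the sites. The target and the invariant measure are products over the copies. Hence the lower limit is at least $c\sum_{K\ge C\log(1/h)}K^{-5}$.
\end{proof}

No step size rule that uses only the degree, finitely many derivative bounds and the moment bounds can therefore guarantee an accurate free energy per site. On $\Z^3$ such a rule exists for ULA, but accuracy $\epsilon$ requires $\gamma\le\exp(-c\epsilon^{-1/3})$ in the worst case. A Metropolis correction removes the effect, since it makes $\pi$ exactly invariant.

We do not claim that the effect occurs in commonly simulated models. We also leave open the exact exponent in Corollary~\ref{cor}, the case of $\Z^2$, and the case of translation invariant interactions.

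\section{Proofs}\label{sec:proofs}

To prove Proposition~\ref{prop}, we derive an approximate equation for the block means and show that the gears are engaged with high probability. Stationarity of a slowly moving angle then forces a weighted mean of the motor torque to be very small. Computing this torque shows that the leaves cannot point along the field.

The constants are chosen large in the order $g,\beta,B,d_0$. In Sections~\ref{sec:lin}--\ref{sec:end}, the constants $C,c$ and those implied by $O(\cdot)$ may depend on $Q,q,g,\beta$, but not on $B,d,h,n$. A constant $C_Q$ depends only on $Q$. We take $g\ge\max(e^{20},4Q^3)$, so that $g^K\ge d^{10}$, and we put $\tau=T^2/2$.

Testing G\ref{G1} with a centred indicator of one site gives $R_j\ge1/(24|S|)$. Together with G\ref{G3} and the case $S=G_v$ of G\ref{G1}, this yields
\begin{equation}\label{eq:basic}
\frac1{|S|}\le24R_j,\qquad a_jR_j\le B^{-2},\qquad \lambda_v\ge\frac1{N_vR_j},\qquad\Lambda_v\le C\log d .
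\end{equation}

\subsection{The Gaussian part of the chain}\label{sec:lin}

On $G_v$, let $A$ be $\beta$ times the Laplacian plus $a_j/N_v$ times the identity. On the variables $y_\iota$, let it be the identity. By \eqref{eq:par} and \eqref{eq:basic}, the remainder $W$ has bounded derivatives of orders $1,\dots,q$. A function supported on $k<N_v$ sites of a connected block satisfies $\sum|u_i|^2\le k^2\En_v(u)$, and on a whole block $A\ge1/N_v$. This proves A\ref{A1} and A\ref{A2}.

Choose $T_0\le1$ with $T_0^2\|A\|\le1$ and $T_0^2\sup\|\nabla^2U\|\le1/4$. Differentiating \eqref{eq:scheme} gives $\|\partial x_n/\partial Z_0-T\,\mathrm{Id}\|\le T/7$. Thus the chain has a positive transition density, and at most one invariant measure. By \eqref{eq:duh} below, $x_n$ is a strict linear contraction of $x_0$, plus a Gaussian term, plus a bounded term. The chain is Feller, so an invariant measure exists.

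We work with the stationary chain indexed by $t\in\Z$. For $t\in n\Z$, let $\mathcal F_t$ be generated by the positions up to time $t$ and the noise strictly before $t$.

\begin{lemma}\label{lem:lin}
Consider the scalar recursion \eqref{eq:scheme} with $-\nabla U(x_t)$ replaced by $-\mu x_t+F_t$, where $0<\mu T^2\le1$ and $F$ is bounded. Let $\cos\omega=1-h^2\mu/2$. Every solution that is bounded in probability has the form
\[
x_t=\xi_t+\sum_{s<t}\Gamma_\mu(t,s)F_s .
\]
Here $\xi$ is a centred Gaussian process, linear in the past noise, with constant variance in $[1/\mu,4/(3\mu)]$. Its correlations at distinct times lie in $[0,\cos\omega]$. Moreover,
\[
0\le\Gamma_\mu(t,s)\le3hTe^{-\mu hT(t-s)/2},\qquad\sum_{s<t}\Gamma_\mu(t,s)=\frac1\mu,\qquad\Gamma_\mu(t,t-1)\ge\frac{h^2}2 .
\]
\end{lemma}

\begin{proof}
We have $T\sqrt\mu\le n\omega\le\pi/3$. With $\epsilon_0=1/2$ and $\epsilon_s=1$ for $s>0$, induction gives, for $0\le k\le n$,
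\begin{equation}\label{eq:duh}
x_k=\cos(k\omega)x_0+\frac{h\sin(k\omega)}{\sin\omega}Z_0+h^2\sum_{0\le s<k}\epsilon_s\frac{\sin((k-s)\omega)}{\sin\omega}F_s .
\end{equation}
Iterate this formula over past trajectories. All coefficients are nonnegative, and those of $F_s$ are at most $hT$. Each complete trajectory between $s$ and $t$ contributes a factor $\cos(n\omega)\le e^{-\mu\tau}$, and there are at least $(t-s)/n-2$ of them. This gives the bounds on $\Gamma_\mu$. The value of the sum follows from the solution $x\equiv1/\mu$ for $F\equiv1$, $Z\equiv0$.

The variance of $\xi$ is $h^2/\sin^2\omega=1/(\mu(1-h^2\mu/4))$ at all times. Within a trajectory the correlation is $\cos((t-s)\omega)$, and across trajectories it is a product of such cosines.
\end{proof}

Apply the lemma in an eigenbasis of $A$, with $F_t=-\nabla W(x_t)$. Let $m_v$ be the mean spin of $G_v$. We obtain a decomposition
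\[
z_i(t)=m_v(t)+\xi_i(t)+u_i(t),\qquad i\in G_v,
\]
where the Gaussian field $\xi$ and the response $u$ have mean zero on each block. The Gaussian parts of different blocks and of the four variables $y_\iota$ are independent. The law of $\xi$ on a block is invariant under rotations and reflections of $\CC$. By G\ref{G1}, $\E|\xi_i|^2\le3Q/\beta$.

\begin{lemma}\label{lem:u}
At all times, and for the sets $S$ in \textup{G\ref{G1}},
\[
\|u\|_S\le C(a_jR_j+\sqrt{R_j}),\qquad|u_*|\le C\varepsilon\log d,\qquad\PP(|m_v|>1.1+x)\le e^{-3a_jx^2/8}\quad(x\ge0).
\]
Furthermore, \textup{A\ref{A3}} holds.
\end{lemma}

\begin{proof}
By G\ref{G1}, every $u'$ with mean zero on $G_v$ satisfies
\[
|\langle F_t,u'\rangle|\le C\big(a_j\sqrt{R_j}/\Lambda_v+\varepsilon1_{v=o}\big)\En_v(u')^{1/2}.
\]
The nonzero Laplacian eigenvalues $\lambda$ lie in $[\lambda_v,12]$, and
\[
\sum_{s<t}\sup_\lambda\lambda\,\Gamma_{\beta\lambda+a_j/N_v}(t,s)\le6\int_0^\infty\sup_{\lambda_v\le\lambda\le12}\lambda e^{-\lambda x}\,dx\le C\Lambda_v .
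\]
By the spectral theorem, $\En_v(u)^{1/2}\le C(a_j\sqrt{R_j}+\varepsilon\Lambda_v1_{v=o})$. The first two bounds follow from G\ref{G1} and $a_0\sqrt{R_0}\le d^{-1/100}\le\varepsilon$.

The mean of $F_t$ over $G_v$ has modulus at most $(a_j+Cb_j)/N_v\le1.1a_j/N_v$. Lemma~\ref{lem:lin} with $\mu=a_j/N_v$ shows that $m_v$ is within $1.1$ of a Gaussian variable with variance at most $4/(3a_j)$ per component. This gives the third bound.

These estimates imply A\ref{A3} for $\pi_{T,h}$. They also give $\operatorname{Tr}A^{-1}\le Cd$ and, when applied to a force constant in time, $\sup|A^{-1}\nabla W|^2\le Cd$. Integration by parts gives $\pi(|x|^2)=\operatorname{Tr}A^{-1}-\pi(\langle x,A^{-1}\nabla W\rangle)$, and hence $\pi(|x|^2)\le Cd$.
\end{proof}

\subsection{The equation for the block means}

From now on $h\ge\kappa^{-1/2}$, so that $n\le d$ and $2\tau\ge1/d$. Write $m_v=r_ve^{\ii\theta_v}$, and let $\varphi_v\in(-\pi,\pi]$ equal $g\theta_v-\theta_{v^-}$ modulo $2\pi$. By the symmetry of $\xi$,
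\[
\avg_{i\in G_v}\E\psi(re^{\ii\theta}+\xi_i)=\alpha_v(r)e^{\ii\theta}
\]
with $\alpha_v$ real. Similarly, averaging the first three sums of \eqref{eq:U} over $z_i=m_v+\xi_i$ gives, up to a constant,
\begin{equation}\label{eq:Phi}
\Phi(m)=\sum_va_{|v|}\int_0^{r_v}(r-\alpha_v(r))\,dr-\sum_{v\ne o}b_{|v|}c_v(r_v,r_{v^-})\cos\varphi_v-b_K\sum_l\alpha_l(r_l)\cos\theta_l ,
\end{equation}
where $c_v$ is real and $|c_v|,|\alpha_v|\le1$.

Take $\beta$ so large that $\alpha_v$ is within $10^{-3}$ of the radial derivative of $\varrho$ in $C^1$ norm, and that $c_v\ge0.99$ when both radii are at least $1/10$. Then there is $\bar r_v\in[0.999,1]$ with $\alpha_v(\bar r_v)=\bar r_v$, and
\begin{equation}\label{eq:rest}
(r-\bar r_v)(\alpha_v(r)-r)\le-\tfrac12(r-\bar r_v)^2\qquad\text{for }r\ge1/10 .
\end{equation}

The force exerted by the motor on the site $*$ is
\[
p_t=-\varepsilon\,D\zeta(z_*(t))^{\mathsf T}\sum_\iota\ii^\iota f(y_\iota(t)),\qquad |p_t|\le C\varepsilon .
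\]
By \eqref{eq:scheme}, $x_n=x_0+TZ_0-\tau\sum_{t=0}^{n-1}\varpi_t\nabla U(x_t)$, where the weights $\varpi_t=2\epsilon_t(n-t)/n^2$ sum to one. Put $\bar p=\sum_t\varpi_tp_t$. Quantities without a time argument are taken at time $0$, and $\Delta$ denotes the increment from time $0$ to time $n$. Define $e_v$ by
\begin{equation}\label{eq:macro}
\Delta m_v=\sqrt{2\tau/N_v}\,Z_v+\frac\tau{N_v}F_v,\qquad F_v=-\nabla_v\Phi(m)+1_{v=o}\,\bar p+e_v .
\end{equation}
Here $Z_v$ is the sum of the noise $Z_0$ over $G_v$, divided by $\sqrt{N_v}$. These are independent standard normal vectors in $\R^2$, independent of $\mathcal F_0$.

\begin{lemma}\label{lem:av}
For every $v$ and $x\ge\log d$, with probability at least $1-e^{-x}$,
\[
|e_v|/a_j+\max_{0\le t\le n}|m_v(t)-m_v|\le C\big(a_jR_j+\sqrt{R_jx}\big).
\]
\end{lemma}

\begin{proof}
The Laplacian forces sum to zero over $G_v$, and the mass terms sum to $-a_jm_v(t)$. Apart from $p_t$, the total force on $G_v$ contains a bounded number of further terms. Each is a coefficient of size at most $Ca_j$ times the average of a bounded Lipschitz function, either over the spins of $G_v$ or over the pairs of a matching.

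By Lemma~\ref{lem:u}, deleting $u$ changes such an average by at most $C(a_jR_j+\sqrt{R_j})$. The covariance of $\xi$ is at most $4/3$ times the inverse Laplacian. So by G\ref{G1}, for fixed block means, the resulting average is a $C\sqrt{R_j}$-Lipschitz function of a standard normal vector. By Gaussian concentration, it is within $C\sqrt{R_jx}$ of its expectation, except with probability $Ce^{-x}$. This expectation gives the corresponding term of $-\nabla_v\Phi$.

By Lemma~\ref{lem:u}, the means of $G_v$ and its neighbours are bounded by $2+C\sqrt{x/a_j}$, except with probability $Ce^{-x}$. Each average depends on at most two means. A net of mesh $\sqrt{R_j}$ for their possible values has at most $C(dx)^2$ points. A union bound over this net and over $0\le t<n$ shows that the total force equals
\[
-\nabla_v\Phi(m(t))+1_{v=o}\,p_t+O\big(a_j(a_jR_j+\sqrt{R_jx})\big)
\]
for all these $t$, except with probability $Cd^3x^2e^{-x}$.

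Suppose also that $|Z_v|^2\le2x$, which fails with probability $e^{-x}$. Then \eqref{eq:scheme} and \eqref{eq:basic} give
\[
|m_v(t)-m_v|\le C\sqrt{x/N_v}+C\frac{a_j}{N_v}\big(1+\sqrt{x/a_j}\big)\le C\big(a_jR_j+\sqrt{R_jx}\big).
\]
The same argument applies to the neighbouring blocks. Since $\nabla_v\Phi$ is $Ca_j$-Lipschitz in these means, the bound on $e_v$ follows. Finally, replacing $x$ by a constant multiple absorbs the factor $Cd^3x^2$.
\end{proof}

Put $\delta_j=a_j^2R_j+a_j\sqrt{R_j\log d}+(b_j^3/a_j)^{1/2}$. Integrating the tail bound and using G\ref{G2} and G\ref{G3}, we obtain
\begin{equation}\label{eq:delta}
\|e_v\|_2\le C\min(\delta_j,b_j),\qquad\|F_v\|_2\le Ca_j,\qquad\sum_vg^{-|v|}\delta_{|v|}\le\delta_0\sum_j(2Q^3/g)^j\le\eta^5 .
\end{equation}

\subsection{The gears are engaged}

We control only the size of $e_v$, so it might trap the chain near an unstable equilibrium of $\Phi$. The next lemma shows that such traps carry little stationary mass.

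\begin{lemma}\label{lem:drift}
Let $X,X'\ge0$ have the same law. Let $X$ and $\sigma$ be measurable for a $\sigma$-field $\mathcal F$, and let $Z$ be standard normal and independent of $\mathcal F$. Let $\lambda\ge1$ and $\sigma_0>0$ be constants with $\sigma_0\le\sigma\le\lambda^{-1/2}$. Suppose that, outside an event $E$ with $\PP(E)\le e^{-4\lambda}$, we have $|X'-X|\le0.05$ and
\[
X'\ge X+\sigma Z-\lambda\sigma^2/4\ \text{ if }X\le0.1,\qquad X'\ge X+\sigma Z+\lambda\sigma^2\ \text{ if }0.1<X\le0.9 .
\]
Then $\PP(X\le0.8)\le48\,\sigma_0^{-4}e^{-\lambda/20}$.
\end{lemma}

\begin{proof}
First use $\E H(X')=\E H(X)$ for $H(x)=e^{-\lambda\max(x,0.1)}$. If $X\le0.1$, then $H(X')\le H(X)$. If $0.1<X\le0.9$, then outside $E$ we have $H(X')\le e^{-\lambda X-\lambda\sigma Z-\lambda^2\sigma^2}$, whose conditional mean is at most $(1-\sigma_0^2/4)H(X)$. If $X>0.9$, then $H(X')\le e^{-0.85\lambda}$ outside $E$. Therefore $\E[e^{-\lambda X};0.1<X\le0.9]\le8\sigma_0^{-2}e^{-0.85\lambda}$, and
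\begin{equation}\label{eq:mid}
\PP(0.1<X\le x)\le8\sigma_0^{-2}e^{-\lambda(0.85-x)}\qquad\text{for }x\le0.9 .
\end{equation}

Next take $H(x)=e^{\lambda\min(x,0.15)}$. If $X>0.2$, then $H(X')=H(X)$ outside $E$. If $X\le0.1$, then outside $E$ we have $H(X')\ge V:=e^{\lambda X+\lambda\sigma Z-\lambda^2\sigma^2/4}$, and $\E[V|\mathcal F]\ge H(X)+\sigma_0^2/4$. By Cauchy--Schwarz, $\E[V;E,X\le0.1]\le e^{-0.9\lambda}$. Hence
\[
\tfrac14\sigma_0^2\,\PP(X\le0.1)\le e^{0.15\lambda}\,\PP(0.1<X\le0.2)+2e^{-0.9\lambda}\le10\sigma_0^{-2}e^{-\lambda/2}.
\]
Combine this with \eqref{eq:mid} for $x=0.8$.
\end{proof}

Let $\mathcal G\in\mathcal F_0$ be the event that all $r_v$ lie in $[0.8,1.2]$ and all $|\varphi_v|$ are at most $\pi/5$. Let $\mathcal G'\subset\mathcal G$ be the event that in addition $|\Delta m_v|\le1/(10g)$ for all $v$.

\begin{lemma}\label{lem:good}
We have $\PP(\mathcal G')\ge1-g^{-4K}$ and $\|r_v-\bar r_v\|_2\le C\sqrt{b_j/a_j}$.
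\end{lemma}

\begin{proof}
\emph{Radii.} Project \eqref{eq:macro} on $e^{\ii\theta_v}$ and use Lemma~\ref{lem:av} with $x=a_j$. Let $\sigma^2=2\tau/N_v\ge d^{-2}$. Except with probability $e^{-a_j}$, we have $|\Delta r_v|\le C/B$ and
\[
\Delta r_v\ge\sigma\langle Z_v,e^{\ii\theta_v}\rangle+\tfrac12\sigma^2a_j\big(\alpha_v(r_v)-r_v-C/B\big).
\]
The function $\alpha_v(r)-r$ is at least $-10^{-3}$ on $[0,0.1]$ and at least $0.099$ on $[0.1,0.9]$. For large $B$, Lemma~\ref{lem:drift} thus applies to $X=r_v$ with $\lambda=a_j/25$. Together with Lemma~\ref{lem:u}, it gives
\begin{equation}\label{eq:rad}
\PP(r_v\notin[0.8,1.2])\le2e^{-a_j/1000}.
\end{equation}

\emph{Angles.} Let $v\ne o$. For $w\in\{v,v^-\}$, suppose that $r_w\in[0.8,1.2]$, that $|Z_w|^2\le2b_j$, and that the bound of Lemma~\ref{lem:av} holds with $x=b_j$. These conditions fail with probability at most $e^{-0.4b_j}$. For large $B$ they imply $|e_w|\le b_j$, $|F_w|\le C_Qa_j$ and $|\Delta m_w|\le C/B$. Set
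\[
\sigma^2=2\tau\Big(\frac{g^2}{N_vr_v^2}+\frac1{N_{v^-}r_{v^-}^2}\Big).
\]
If a radius lies outside $[0.8,1.2]$, replace it by $1$ in this definition and in that of $Z$ below. We claim that
\begin{equation}\label{eq:phi}
\big|g\Delta\theta_v-\Delta\theta_{v^-}-\sigma Z+\tfrac12\sigma^2b_jc_v\sin\varphi_v\big|\le C_Q\,\sigma^2b_j/g ,
\end{equation}
where $Z$ is standard normal and independent of $\mathcal F_0$.

Indeed, $\Delta\theta_w$ differs from $\im(\Delta m_w/m_w)$ by at most $2|\Delta m_w|^2$. The noise terms define $\sigma Z$. Since $\im(\nabla_w\Phi/m_w)=r_w^{-2}\partial_{\theta_w}\Phi$, the term of \eqref{eq:Phi} containing $\varphi_v$ gives exactly the drift in \eqref{eq:phi}. The other terms of $\Phi$, together with $e_w$ and $\bar p$, contribute at most $C_Qb_j$ to $\im(F_v/m_v)$, and at most $C_Qgb_j$ to $\im(F_{v^-}/m_{v^-})$. Also $|\Delta m_w|^2\le C_Q\tau b_j/N_v$, because $a_j^2/N_v\le b_j$. The total error is therefore at most $C_Qg\tau b_j/N_v$, which proves \eqref{eq:phi}.

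Let $X=1-|\varphi_v|/\pi$. If $X\le0.9$, the increment is too small to move $\varphi_v$ across $0$, and reduction modulo $2\pi$ can only increase $X$. If $0.1<X\le0.9$, then $|\sin\varphi_v|\ge0.3$. For $g$ large in terms of $Q$, Lemma~\ref{lem:drift} therefore applies with $\sigma/\pi$ and $\lambda=b_j/10$. It yields $\PP(|\varphi_v|\ge\pi/5)\le48d^4e^{-b_j/200}$. Since $b_j\ge B\log d$ and $g^K\le d^{2\log g}$, a union bound proves the first assertion for large $B$.

\emph{Radial fluctuations.} By convexity of $|m|$, the function $H(m)=(|m|-\bar r_v)^2$ satisfies
\[
\Delta H(m_v)\le2(r_v-\bar r_v)\langle e^{\ii\theta_v},\Delta m_v\rangle+|\Delta m_v|^2 .
\]
The left side has mean zero. Multiply by $N_v/\tau$, and use \eqref{eq:rest}, \eqref{eq:delta}, \eqref{eq:rad} and $a_j^2/N_v\le b_j$. This gives $a_j\|r_v-\bar r_v\|_2^2\le Cb_j\|r_v-\bar r_v\|_2+Cb_j$, which implies the second assertion.
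\end{proof}

\subsection{The torque balance}

Fix a leaf $l$. Let $\Theta_v=\sum_wg^{|w|-1}\varphi_w$, where the sum is over the vertices $w\ne o$ on the path from $o$ to $v$. Set $I_v=N_v\bar r_v^2g^{-2|v|}$ and $I=\sum_vI_v\le d$. Define
\[
\vartheta=\theta_l-g^{-K}\Big(\Theta_l-\sum_v\frac{I_v}I\Theta_v\Big)\pmod{2\pi},\qquad Y=1_{\mathcal G}\,\frac{\bar r_o^2\cos\vartheta}{m_o}.
\]
Then $|Y|\le2$ and $|\vartheta-\theta_l|\le2\pi/(g-1)$. On $\mathcal G'$, no $\varphi_w$ crosses $\pm\pi$. The sum defining $\Delta\Theta_v$ then telescopes to $g^{|v|}\Delta\theta_v-\Delta\theta_o$, and so
\begin{equation}\label{eq:clock}
\Delta\vartheta=g^{-K}\sum_v\frac{I_v}Ig^{|v|}\Delta\theta_v\quad\text{on }\mathcal G',\qquad\text{where }\sum_v\frac{I_v}Ig^{|v|}\le C .
\end{equation}

\begin{lemma}\label{lem:bal}
We have $|\im\E[Y\bar p]|\le C\eta^5$.
\end{lemma}

\begin{proof}
Let $\tilde Z_v=\sqrt{2\tau/N_v}\,Z_v$. On $\mathcal G'$, expand $\Delta\theta_v=\im\log(1+\Delta m_v/m_v)$ as
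\[
\Delta\theta_v=\im\Big(\frac{\tilde Z_v}{m_v}-\frac{\tilde Z_v^2}{2m_v^2}\Big)+\frac\tau{N_v}\im\frac{F_v}{m_v}+O\Big(|\tilde Z_v|^3+|\tilde Z_v|\frac{\tau|F_v|}{N_v}+\frac{\tau^2|F_v|^2}{N_v^2}\Big).
\]
The first term has conditional mean zero given $\mathcal F_0$, since $\E Z_v=\E Z_v^2=0$ in $\CC$. By \eqref{eq:basic} and \eqref{eq:delta}, the remainder has mean at most $C\t\delta_j/N_v$ with $\t=\tau$.

Stationarity gives $\E[\Delta\sin\vartheta]=0$. We multiply this identity by $Ig^K/\tau$ and use $\Delta\sin\vartheta=\cos\vartheta\,\Delta\vartheta+O(|\Delta\vartheta|^2)$ on $\mathcal G'$. By \eqref{eq:clock}, $\E[|\Delta\vartheta|^2;\mathcal G']\le C\tau g^{-2K}$, so the quadratic term contributes at most $Cdg^{-K}$. By Lemma~\ref{lem:good} and Cauchy--Schwarz, discarding the complement of $\mathcal G'$, and then replacing $\mathcal G'$ by $\mathcal G$ in the explicit terms, costs at most $Cd^3g^{-K}$. Using \eqref{eq:delta}, we obtain
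\begin{equation}\label{eq:bal}
\E\Big[1_{\mathcal G}\cos\vartheta\sum_vg^{-|v|}\bar r_v^2\im\frac{F_v}{m_v}\Big]=O(\eta^5).
\end{equation}

Insert the expression \eqref{eq:macro} for $F_v$. The terms $e_v$ contribute $O(\eta^5)$ by \eqref{eq:delta}. The potential contributes $-\sum_vg^{-|v|}(\bar r_v/r_v)^2\partial_{\theta_v}\Phi$ to the sum. Since $|\partial_{\theta_v}\Phi|\le Cb_j$, Lemma~\ref{lem:good} and \eqref{eq:delta} allow us to replace $(\bar r_v/r_v)^2$ by $1$, at a total cost $O(\eta^5)$.

The vector field $\sum_vg^{-|v|}\partial_{\theta_v}$ annihilates every $r_v$ and every $\varphi_v$. When it is applied to \eqref{eq:Phi}, only the external field remains, and its contribution is at most $2^Kg^{-K}b_K\le d^{-7}$. The remaining term in \eqref{eq:bal} is $\im\E[Y\bar p]$.
\end{proof}

\subsection{The torque produced by the discretization}

The ripple $\cos(\kappa y)$ is too fine for the scheme to resolve. It heats $y$, and thereby changes the mean of $\cos y$. In contrast, a perturbation $\cos y$ of the potential has almost no effect on the mean of $\cos(\kappa y)$. The next lemma quantifies this failure of reciprocity.

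\begin{lemma}\label{lem:motor}
There is a deterministic $\hat\chi\in\CC$ with $\im\hat\chi\ge c\eta$ such that
\[
\E[Y\bar p]=-\varepsilon^2\hat\chi\,\E[Ym_o]+O(\eta^{9/2}\kappa^6).
\]
\end{lemma}

\begin{proof}
It suffices to prove the statement with $p_t$ in place of $\bar p$, uniformly for $0\le t<n$, and then to average. We call a quantity \emph{negligible} if it is $O(d^{-k})$ for every $k$.

\emph{Step 1: expansion.} Fix $\iota$, write $y=y_\iota$ and $\Gamma=\Gamma_1$, and let $\xi^\iota$ be the Gaussian part of $y$. Lemma~\ref{lem:lin} gives
\[
y(t)=\xi^\iota_t-\sum_{s<t}\Gamma(t,s)\langle\mathsf c_s,f'(y(s))\rangle,\qquad\mathsf c_s=\ii\eta+\varepsilon\ii^{-\iota}\zeta(z_*(s)).
\]
Here $|\mathsf c_s|\le2\eta$, $\sum_s\Gamma(t,s)=1$ and $|f^{(k)}|\le2\kappa^k$. Write $f_s,f_s',f_s''$ for the values of $f,f',f''$ at $\xi_s^\iota$. Substituting the equation into itself and using Taylor's formula, we obtain the pathwise expansion
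\[
f(y(t))=f_t-f_t'\sum_{s<t}\Gamma(t,s)\langle\mathsf c_s,f_s'\rangle+\mathcal Q_t(\mathsf c,\mathsf c)+O(\eta^3\kappa^6),
\]
where
\begin{align*}
\mathcal Q_t(\mathsf c,\tilde{\mathsf c})={}&f_t'\sum_{s'<s<t}\Gamma(t,s)\Gamma(s,s')\langle\mathsf c_s,f_s''\rangle\langle\tilde{\mathsf c}_{s'},f_{s'}'\rangle\\
&+\tfrac12f_t''\sum_{s,s'<t}\Gamma(t,s)\Gamma(t,s')\langle\mathsf c_s,f_s'\rangle\langle\tilde{\mathsf c}_{s'},f_{s'}'\rangle .
\end{align*}
The part quadratic in $\varepsilon$ is $O(\varepsilon^2\kappa^6)=O(\eta^3\kappa^6)$. Therefore
\begin{equation}\label{eq:exp}
f(y_\iota(t))=\mathsf A_t^\iota+\varepsilon\sum_{s<t}\mathsf B^\iota_{t,s}\,\ii^{-\iota}\zeta(z_*(s))+O(\eta^3\kappa^6).
\end{equation}
The numbers $\mathsf A^\iota_t$ and the real-linear maps $\mathsf B^\iota_{t,s}$ on $\CC$ are functions of $\xi^\iota$ alone, with laws that do not depend on $\iota$. They satisfy $|\mathsf A_t^\iota|\le C$ and $\sum_s\sup\|\mathsf B_{t,s}^\iota\|\le C\kappa^2$.

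\emph{Step 2: separation of time scales.} Let $J=\lceil N_oR_0(\log d)^2/\tau\rceil\le d^3$ and $t_0=-2Jn$. Let $Y^-$ and $m^-$ be the variables $Y$ and $m_o$ evaluated at time $t_0$. Summing \eqref{eq:macro}, and using Lemma~\ref{lem:av} for the last incomplete trajectory, gives
\[
\|m_o(s)-m^-\|_2\le C(\log d)^2\big(\sqrt{R_0}+a_0R_0\big)\le\eta^5,\qquad t_0\le s\le n .
\]
Except with probability $2Jg^{-4K}$, all transitions between $t_0$ and $0$ satisfy the conditions defining $\mathcal G'$. By \eqref{eq:clock}, $\vartheta$ then changes by at most $CJg^{-K}$. Hence $\E|Y-Y^-|\le C\eta^5$, and we may replace $Y$ by $Y^-$.

By Lemma~\ref{lem:u}, the probability that $|z_*(s)|\ge\kappa$ is negligible. So we may replace $D\zeta$ by the identity in $p_t$, and
\[
\|\zeta(z_*(s))-m^--\xi_*(s)\|_2\le C\varepsilon\log d,\qquad t_0\le s\le n .
\]
Since $J\tau\ge(\log d)^2/24$, the summands in \eqref{eq:exp} that involve a time before $-Jn$ have negligible total weight. Thus replacing $\zeta(z_*(s))$ by $m^-+\xi_*(s)$ changes $\E[Y^-p_t]$ by $O(\varepsilon^3\kappa^2\log d)$, which is within the stated error.

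At times in $n\Z$, the Gaussian modes of $\xi$ on $G_o$ and the processes $\xi^\iota$ are independent autoregressive chains with coefficients at most $e^{-\mu\tau}$. By \eqref{eq:basic}, $\mu\ge1/(24N_oR_0)$ for all of them. The joint transition operator is diagonal in the Hermite basis, so its $J$th power has norm at most $e^{-(\log d)^2/24}$ on centred $L^2$ functions. Consequently, for a function of these processes after time $-Jn$, the conditional mean given $\mathcal F_{t_0}$ differs from the mean by a negligible multiple of the $L^2$ norm of the function.

We apply this to each remaining summand. The terms $\mathsf A_t^\iota$ cancel, because $\sum_\iota\ii^\iota=0$. The terms containing $\xi_*$ have mean zero, because $\xi_*$ is centred and independent of $\xi^\iota$. With $\chi=\sum_s\E\mathsf B_{t,s}^\iota$, we obtain
\[
\E[Yp_t]=-\varepsilon^2\,\E\Big[Y^-\sum_{\iota=0}^3\ii^\iota\chi(\ii^{-\iota}m^-)\Big]+O(\eta^{9/2}\kappa^6).
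\]
View $\chi$ as a real $2\times2$ matrix in the basis $(1,\ii)$. Then $\sum_\iota\ii^\iota\chi\ii^{-\iota}$ is multiplication by
\[
\hat\chi=2(\chi_{11}+\chi_{22})+2\ii(\chi_{21}-\chi_{12}).
\]
By stationarity, $\E[Y^-m^-]=\E[Ym_o]$.

\emph{Step 3: the antisymmetric part.} For $e\in\CC$, regarded as a constant sequence,
\[
\chi e=-\sum_s\Gamma(t,s)\E[f_t'\langle e,f_s'\rangle]+\eta\,\E[\mathcal Q_t(e,\ii)+\mathcal Q_t(\ii,e)] .
\]
Each summand of $\chi_{12}$ or $\chi_{21}$ is the mean of a product of sines and cosines of $\xi^\iota$. One factor has frequency $1$, and one or two \emph{fast} factors have frequency $\kappa$.

For $s\ne s'$, Lemma~\ref{lem:lin} gives $\operatorname{Var}(\xi_s^\iota\pm\xi_{s'}^\iota)\ge2(1-\cos\omega)=h^2$. Expand the product in complex exponentials. Unless two fast factors are evaluated at the same time, every phase is a centred Gaussian variable with standard deviation at least $\kappa h-2\ge\sqrt\kappa-2$. The total contribution of such summands is $O(\kappa^4e^{-c\kappa})$, which is negligible.

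In $\chi_{21}$, one fast factor is evaluated at time $t$ and any other at an earlier time. Hence $\chi_{21}$ is negligible. In $\chi_{12}$, only the terms with $s=s'$ in the second line of $\mathcal Q_t$ remain. Up to negligible errors,
\[
\chi_{12}=-\eta\kappa^2\sum_s\Gamma(t,s)^2\,\E[\cos\xi_t^\iota\,\sin^2(\kappa\xi_s^\iota)]
=-\tfrac12\eta\kappa^2\,\E[\cos\xi_t^\iota]\sum_s\Gamma(t,s)^2 .
\]
Now $\E\cos\xi_t^\iota\ge e^{-2/3}$ and $\kappa^2\Gamma(t,t-1)^2\ge\kappa^2h^4/4\ge1/4$. Therefore $\im\hat\chi\ge c\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:end}

Existence and uniqueness of the invariant measure, and A\ref{A1}--A\ref{A3}, were shown in Section~\ref{sec:lin}.

The number $\E[Ym_o]=\bar r_o^2\,\E[1_{\mathcal G}\cos\vartheta]$ is real, and $\varepsilon^2\eta=\eta^4$. Taking imaginary parts in Lemma~\ref{lem:motor} and using Lemma~\ref{lem:bal} gives
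\[
|\E[1_{\mathcal G}\cos\vartheta]|\le C\eta^{1/2}\kappa^6\le C/\kappa .
\]
Since $|\vartheta-\theta_l|\le2\pi/(g-1)$, it follows that $|\E\cos\theta_l|\le1/10$ for large $d$. By Lemmas~\ref{lem:u} and~\ref{lem:good}, and because $\psi$ is Lipschitz,
\[
\E|\Psi_l-e^{\ii\theta_l}|\le C_Q\beta^{-1/2}+C/B+2g^{-4K}\le1/20 .
\]
Hence $\E[|\Psi_l|-\re\Psi_l]\ge4/5$ for every leaf $l$, and so $\pi_{T,h}(\mathcal O)\ge4/5$.

We turn to the target. The potential $U^0=U+b_K\sum_l\re\Psi_l$ is unchanged if all spins of one leaf are rotated by a multiple of $2\pi/g$. For every configuration, one of these $g^M$ rotations gives $\re\Psi_l\ge\cos(\pi/g)|\Psi_l|$ for all $l$. Therefore
\[
\int\exp\Big(-U^0+b_K\cos(\pi/g)\sum_l|\Psi_l|\Big)\,dx\le g^M\int e^{-U}dx .
\]
Since $|\Psi_l|\le1$, this implies
\[
\log\pi\big(e^{Mb_K\mathcal O}\big)\le M\log g+Mb_K(1-\cos(\pi/g))\le Mb_K/10 .
\]
Jensen's inequality gives $\pi(\mathcal O)\le1/10$. The entropy inequality $\KL(\nu|\pi)\ge\nu(H)-\log\pi(e^H)$, with $\nu=\pi_{T,h}$ and $H=Mb_K\mathcal O$, gives the last assertion. \qed

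\subsection{Proof of Theorem~\ref{thm:up}}\label{sec:up}

Here constants depend only on $D$ and $L$. The first step follows \cite{VW,BCESZ}. Let $\nu_t$ be the law of $X_t=X_0-t\nabla U(X_0)+\sqrt2\,\mathrm B_t$, where $X_0\sim\pi_\gamma$ and $\mathrm B$ is an independent Brownian motion. The interpolation identity of \cite{VW} reads
\[
\frac d{dt}\KL(\nu_t|\pi)=-\FI(\nu_t|\pi)+\E\Big\langle\nabla U(X_t)-\nabla U(X_0),\nabla\log\frac{\nu_t}\pi(X_t)\Big\rangle .
\]
By A\ref{A1}--A\ref{A3}, the right side is at most $-\frac12\FI(\nu_t|\pi)+C\gamma d$ for $t\le\gamma$. We have $\nu_0=\nu_\gamma=\pi_\gamma$, and $\KL(\pi_\gamma|\pi)<\infty$ because $\pi_\gamma$ has a bounded density and a second moment. Hence some $\nu=\nu_t$ satisfies
\begin{equation}\label{eq:fi}
\FI(\nu|\pi)\le C\gamma d,\qquad\KL(\pi_\gamma|\pi)\le\KL(\nu|\pi)+C\gamma^2d,\qquad\nu(|x|^2+|\nabla\log\nu|^2)\le Cd .
\end{equation}

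Fix integers $\ell\ge2$ and $0\le s<\ell$. Let $S$ be the set of sites with at least one lattice coordinate equal to $s$ modulo $\ell$. Given $x_S$, the measure $\pi$ is a product over components with at most $k=\ell^D$ sites.

On each component, the quadratic part of the potential is at least $\mu=(Lk^2)^{-1}$, and $W$ is $L\sqrt{2k}$-Lipschitz. The function
\[
\tfrac\mu4|x|^2+\sup_{x'}\big\{W(x')-\tfrac\mu4|x-x'|^2\big\}
\]
is convex and differs from $\frac\mu4|x|^2+W(x)$ by at most $2L^3k^3$. The conditional potential is thus a $\mu/2$-strongly convex function plus a perturbation of size at most $2L^3k^3$. By the Bakry--\'Emery criterion, the Holley--Stroock perturbation lemma and tensorization \cite{BGL}, the conditional law satisfies the logarithmic Sobolev inequality $\KL\le e^{Ck^3}\FI$. The chain rule then gives, with $\nu_S$ and $\pi_S$ the marginals,
\[
\KL(\nu|\pi)\le\KL(\nu_S|\pi_S)+e^{Ck^3}\FI(\nu|\pi).
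\]

The Hessian of $U_S=-\log\pi_S$ is a conditional mean of a block of $\nabla^2U$ minus a covariance matrix. So it is bounded above by $C$. For independent $X\sim\nu_S$ and $X'\sim\pi_S$, integration by parts gives $\E\langle\nabla U_S(X'),X-X'\rangle=-2|S|$. Hence
\[
\nu_S(U_S)\le\pi_S(U_S)+C\,\E|X-X'|^2 .
\]
Comparison with the standard normal law bounds the entropy $\pi_S(U_S)$ by $C|S|+\pi(|x_S|^2)$. The Gaussian logarithmic Sobolev inequality and Jensen's inequality bound $\nu_S(\log\nu_S)$ by $C\nu(|x_S|^2+|\nabla_S\log\nu|^2)$. Therefore
\[
\KL(\nu_S|\pi_S)\le C\sum_{i\in S}\Big(1+\pi(|x_i|^2)+\nu\big(|x_i|^2+|\nabla_i\log\nu|^2\big)\Big).
\]
Each site belongs to $S$ for at most $D$ values of $s$. By \eqref{eq:fi}, some $s$ makes the right side at most $Cd/\ell$. We conclude that
\[
d^{-1}\KL(\pi_\gamma|\pi)\le C\big(\ell^{-1}+\gamma e^{C\ell^{3D}}\big).
\]
Taking $\ell=\lfloor c(\log(1/\gamma))^{1/(3D)}\rfloor$ with a small constant $c$ completes the proof. \qed

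\end{document}
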